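# The Price of a Large Domain: Tight Grothendieck Inequalities for Signed Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Katzelnick and Schwartz [APPROX'2020] extended Grothendieck's inequality to domains of any size for the signed equality predicate of Correlation Clustering, with a constant independent of the domain. We determine how the constant behaves for general constraints.

For every $\pm1$ predicate $s$ that depends on both arguments, the constant lies between $\gamma_2(s)-\sqrt2$ and $11\gamma_2(s)$, where $\gamma_2$ is the factorization norm. It equals $(1+o(1))\gamma_2(s)$ as the VC dimension of $s$ grows. For arbitrary real payoffs on a domain of size $k$, the constant is $(1+o(1))\,k/\sqrt{2\pi\ln k}$. The published bounds were $\Omega(k/\log k)$ and $O(k)$.

Our upper bounds are rounding algorithms, and our lower bounds are both integrality gaps and Unique Games hardness results. The main analytic step shows that Gaussian noise stability at a small imaginary correlation is, after a sharp damping, asymptotically a characteristic function.

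**Keywords and phrases** Grothendieck's Inequality, Correlation Clustering, Factorization Norm, Hardness of Approximation

## 1 Introduction

In Correlation Clustering [3], pairs of objects are marked as similar or dissimilar, and one seeks a partition that respects the marks. The MaxCorr objective rewards each respected mark and charges for each violated one [8]. On bipartite graphs with two clusters, its semi-definite relaxation loses exactly Grothendieck's constant $K_G$ [2, 12]. Katzelnick and Schwartz [16] proved that the loss stays bounded for any number of clusters, and interpreted this as a Grothendieck inequality for large domains.

Their inequality concerns one predicate, equality. This raises two questions. Which predicates allow a large domain at bounded cost? And what does a large domain cost when the constraints are unrestricted?

Formally, an *instance* is a family $P=(P_{ij})_{i,j\le n}$ of real $k\times k$ matrices. An *assignment* $x,y\in[k]^n$ has value $P(x,y)=\sum_{i,j}P_{ij}(x_i,y_j)$. A *vector solution* consists of a unit vector $u_0$ and vectors $u_{ia},v_{jb}$ such that

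$$\sum_a u_{ia}=\sum_b v_{jb}=u_0,\qquad \langle u_{ia},u_{ia'}\rangle=\langle v_{ja},v_{ja'}\rangle=0\quad(a\ne a').\tag{1}$$

Its value is $P(u,v)=\sum_{i,j,a,b}P_{ij}(a,b)\langle u_{ia},v_{jb}\rangle$.

#### A Single Predicate

A *predicate* is a matrix $s\in\{\pm1\}^{k\times k}$ that depends on both of its arguments. Max-$s$-Corr is the problem of maximizing $P(x,y)$ when $P_{ij}=A_{ij}s$ for real weights $A_{ij}$. Let $K(s)$ be the least constant such that, on all these instances,

$$\max_{u,v}P(u,v)\le K(s)\max_{x,y}P(x,y).$$

For signed equality, the problem is the bipartite Max-$k$-Corr problem of [16].

#### Arbitrary Payoffs

With unrestricted payoffs the maximum can be negative, so we take absolute values, as for the cut norm. Let $K_k$ be the least constant such that, on all instances with domain $[k]$,

$$\max_{u,v}|P(u,v)|\le K_k\max_{x,y}|P(x,y)|.$$

Then $K_2=K_G$, whose value is unknown. Dukaric [10] and Junge and Palazuelos [15] gave an $O(k)$ upper bound in the language of tensor norms. For nonnegative payoffs, the optimal loss under the Unique Games Conjecture is $\Theta(k/\log k)$ [17, 20]. To our knowledge, no larger lower bound on $K_k$ has been published.

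### 1.1 Our Results

"UG-hard" means NP-hard assuming the Unique Games Conjecture. A proof of the conjecture was recently released [25], and with it our hardness results become NP-hardness results. Our bounds on $K(s)$ and $K_k$ do not depend on it.

The *factorization norm* $\gamma_2(s)$ is the least value of $\max_a|\alpha_a|\cdot\max_b|\beta_b|$ over vectors with $s(a,b)=\langle\alpha_a,\beta_b\rangle$. The *VC dimension* of $s$ is the largest number of columns on which the rows realize all sign patterns.

▶ **Theorem 1.** *Every predicate $s$, on any finite domain, satisfies*
$$\gamma_2(s)-\sqrt2\ \le\ K(s)\ \le\ 11\,\gamma_2(s).$$
*For every $\varepsilon>0$, the factor $11$ can be replaced by $1+\varepsilon$ once the VC dimension of $s$ exceeds a constant depending only on $\varepsilon$. The upper bounds are achieved by randomized polynomial-time algorithms. For $1<K<\gamma_2(s)-\sqrt2$, a $1/K$-approximation of Max-$s$-Corr is UG-hard.*

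Thus a family of predicates has a domain-independent Grothendieck inequality exactly when its factorization norms are bounded. It was conjectured in [13], and shown in the preprint [6], that such matrices are signed sums of boundedly many equality patterns. In this sense equality, the predicate of [16], generates all the examples. For equality itself we obtain the following.

▶ **Corollary 2.** *Let $\varepsilon>0$. On bipartite graphs, an approximation of $1/(3-4/k)+\varepsilon$ for Max-$k$-Corr with $k\ge3$ is UG-hard. So is an approximation of $1/3+\varepsilon$ for MaxCorr.*

For comparison, the guarantee for MaxCorr in [16] is $0.254$. Our second main theorem gives the large-domain Grothendieck constant, including its leading coefficient.

▶ **Theorem 3.** *As $k\to\infty$,*
$$K_k=(1+o(1))\frac{k}{\sqrt{2\pi\ln k}}.$$
*For every $\varepsilon>0$ and all large $k$, maximizing $|P(x,y)|$ has a randomized polynomial-time approximation of $(1-\varepsilon)\sqrt{2\pi\ln k}/k$, and an approximation of $(1+\varepsilon)\sqrt{2\pi\ln k}/k$ is UG-hard. The lower bounds hold even if each $P_{ij}(a,b)$ depends only on $b-a \bmod k$.*

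**Table 1** The constant for some constraints on a domain of size $k$.

| constraints | equality | greater than | inner product mod 2 | shifted equalities, or all payoffs |
|---|---|---|---|---|
| constant | $\Theta(1)$ | $\Theta(\log k)$ | $(1+o(1))\sqrt k$ | $(1+o(1))k/\sqrt{2\pi\ln k}$ |

### 1.2 Our Techniques

Both lower bounds start from instances whose variables are Gaussian matrices, joined at correlation $\rho$. The value of the natural vector solution is affine in $\rho$, while the value of an assignment is a power series in $\rho$. Negative weights allow us to combine tiny correlations so as to evaluate these series anywhere in the unit disc. Evaluating near $\rho=1$ proves Theorem 1.

For Theorem 3 we evaluate at imaginary $\rho$ of order $1/\sqrt{\ln k}$. Beckner's inequality bounds the modulus of the series there, but a bound on the modulus does not give the leading coefficient. We need positive definiteness (Theorem 9). To obtain it, we split an arbitrary bounded density into translated subgaussian pieces at a small cost in entropy. We then show that each centered piece has asymptotically the Hermite expansion of a Gaussian density, in every dimension.

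The matching algorithm uses two Gaussian vectors. Each side selects its labels from the far tail of one of them and reweights by the other. A signed combination of these roundings is exactly linear in the inner products.

### 1.3 Related Work

Raghavendra [27] showed that the basic semi-definite relaxation is optimal for constraint satisfaction under the Unique Games Conjecture, without evaluating its gap. Hermite multipliers are the standard source of hard instances for $K_G$ [19, 28], and our Lemma 8 follows these works and [17]. See [14, 29] for recent bounds on $K_G$.

For ordering constraints, a logarithmic approximation of the advantage over a random solution is due to [7]. For equality, the kernel clustering results of Khot and Naor [18] give hardness factors up to $\frac{8\pi}{9}(1-1/k)$, using their propeller conjecture when $k>3$. Corollary 2 exceeds this for $k\ge6$.

Gaussian thresholds for large domains appear in [20], and our treatment of truncation errors is the classical one used in [2]. Palazuelos [26] obtained a $\sqrt{\log k}$ saving in the special setting of projective measurements on a maximally entangled state. Imaginary noise is used to prove Fourier level inequalities in [5]. Section 5 draws on the measure decompositions of Eldan [11] and the regularity of Gaussian polynomials of De and Servedio [9], though it uses neither result.

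## 2 The Relaxation and Gaussian Preliminaries

An assignment gives a vector solution of the same value, by taking $u_{ia}=\mathbf 1\{x_i=a\}u_0$ and similarly for $v$. We ignore the arbitrarily small error in solving the relaxation. Guarantees of randomized algorithms are in expectation. Throughout, $Z$ and $Z'$ are independent standard Gaussians.

For functions on $\mathbb R^N$, norms and the bilinear pairing $\langle\cdot,\cdot\rangle$ refer to the standard Gaussian measure $\gamma$. A *density* is a function $F\ge0$ with $\|F\|_1=1$, and $\mathbb E_F$ denotes expectation under $F\,d\gamma$. Let $\mathcal H_d$ be the span of the Hermite polynomials of degree $d$, and let $F^{=d}$ be the projection onto it. Put $T_\rho F=\sum_d\rho^dF^{=d}$ for complex $|\rho|\le1$.

For $Q\in\mathcal H_e$ and $R\in\mathcal H_{d-e}$, the *Wick product* is $Q\diamond R=(QR)^{=d}$. Identify the monic Hermite polynomial $\mathrm{He}_\alpha$ with the monomial $\zeta^\alpha$. Then $\diamond$ becomes ordinary multiplication, and the adjoint of multiplication by $Q(\zeta)$ is $Q(\partial)$. A *unit* polynomial is one of $L_2$ norm one.

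▶ **Fact 4** (Hypercontractivity [24], Beckner's inequality [4]). *Let $0\le\tau\le1$ and $p=1+\tau^2$. For complex-valued $F,G\in L_2$,*
$$\|T_\tau F\|_2\le\|F\|_p,\qquad |\langle F,T_{i\tau}G\rangle|\le\|F\|_p\|G\|_p.$$
*Also, $\|R\|_j\le (j-1)^{d/2}\|R\|_2$ for $j\ge2$ and every polynomial $R$ of degree at most $d$.*

▶ **Fact 5** (Latała [21]; see [1, Theorem 1.3]). *For $d\ge1$, $R\in\mathcal H_d$ and $j\ge2$,*
$$\|R\|_j\le C_d\sup\ j^{r/2}\,|\langle R,Q_1\diamond\dots\diamond Q_r\rangle|.$$
*The supremum is over $r\ge1$, positive integers $d_1+\dots+d_r=d$, and unit $Q_l\in\mathcal H_{d_l}$.*

The cited statements use the partition norms of the tensor $\nabla^dR$. Up to factors depending on $d$, these norms are the suprema above.

## 3 Approximation Algorithms

### 3.1 Case Study: A Single Predicate

**Proof of the upper bounds in Theorem 1.** Let $V$ be the maximum of $\sum A_{ij}\langle p_i,q_j\rangle$ over vectors of length at most one. Given an optimal factorization of $s$ and a vector solution, we have
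$$\sum_{a,b}s(a,b)\langle u_{ia},v_{jb}\rangle=\Big\langle\sum_a\alpha_a\otimes u_{ia},\ \sum_b\beta_b\otimes v_{jb}\Big\rangle.$$
By (1), the two vectors on the right have lengths at most $\max|\alpha_a|$ and $\max|\beta_b|$. Hence $P(u,v)\le\gamma_2(s)V$.

By [2], we can find random signs with $\mathbb E\sum A_{ij}\sigma_i\sigma'_j\ge V/1.783$. Since $s$ depends on both arguments, it has a $2\times2$ submatrix with distinct rows and distinct columns. If this submatrix is a product of two signs, we use $\sigma,\sigma'$ directly.

Otherwise it has the form $\pm(2\xi\eta-1)$ with $\xi,\eta\in\{0,1\}$. Draw one uniform sign $\sigma_0$. Then independently set $\xi_i=1$ with probability $2^{-1/2}+(1-2^{-1/2})\sigma_0\sigma_i$, and choose $\eta_j$ in the same way from $\pm\sigma'_j$. The expected payoff is $(3-2\sqrt2)\sigma_i\sigma_j'$. The bound follows because $1.783/(3-2\sqrt2)<11$.

For the sharper bound, take $p_i,q_j$ attaining $V$. Let $\Gamma$ have $r=\lceil2/\varepsilon^2\rceil$ rows of independent $N(0,1/r)$ entries. Round $\Gamma p_i$ and $\Gamma q_j$ to nearest points $\tilde p_i,\tilde q_j$ of a fixed $\varepsilon$-net of the unit ball of $\mathbb R^r$. The rounding errors have $L_2$ norm at most $2\varepsilon$. The definition of $V$, applied in the Hilbert space of random vectors, therefore gives
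$$\mathbb E\sum A_{ij}\langle\tilde p_i,\tilde q_j\rangle\ge(1-4\varepsilon)V.$$

The Gram matrix of the net is the expectation of a random sign matrix. If the VC dimension is at least the size of the net, every such sign matrix is realized by choosing rows and columns of $s$, with repetition allowed. This gives an assignment of expected value at least $(1-4\varepsilon)V$. ◀

### 3.2 Arbitrary Payoffs – Two Gaussians

Fix a small $\varepsilon>0$. Implicit constants in this subsection may depend on it.

▶ **Lemma 6.** *There are finitely many reals $c_r$ and densities $\alpha_r,\beta_r$ on $\mathbb R$, of at most linear growth, such that*
$$z+z'=\sum_rc_r\alpha_r(z)\beta_r(z'),\qquad \sum_rc_r=0,\qquad\sum_r|c_r|\le\frac2{\sqrt\pi}+4\varepsilon.$$

**Proof.** Write $z=q(z)+e(z)$, where $q$ is constant on each of finitely many intervals and $\mathbb E|e(Z)|\le\varepsilon$. Expand $q(z)+q(z')$ in products of normalized indicators of these intervals. The coefficients have total absolute value $\mathbb E|q(Z)+q(Z')|\le2/\sqrt\pi+2\varepsilon$. Expanding $e(z)$ and $e(z')$ in their normalized positive and negative parts adds at most $2\varepsilon$. Taking expectations in the identity gives $\sum c_r=0$. ◀

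Set $\lambda=(1-\varepsilon)/\sqrt{(1+\varepsilon)k}$ and $p=k^{-1+\varepsilon}$. Define $\vartheta$ by $\Pr[Z>\vartheta]=p$, and write $\bar u=u/|u|$.

**Algorithm 1** Two Gaussians Rounding.

1. Find a vector solution maximizing $|P(u,v)|$.
2. Using fresh coordinates, write each $u_{ia}$ as a sum of $\lceil\varepsilon k|u_{ia}|^2\rceil$ orthogonal *pieces* of equal length. Do the same for each $v_{jb}$.
3. Draw independent standard Gaussian vectors $g_1,g_2$. For each $r$ in Lemma 6, set
$$w_i(a)=\frac\lambda p\sum_{u\text{ piece of }u_{ia}}|u|\,\mathbf 1\{\langle g_1,\bar u\rangle>\vartheta\}\,\alpha_r(\langle g_2,\bar u\rangle),$$
$$w'_j(b)=\frac\lambda p\sum_{v\text{ piece of }v_{jb}}|v|\,\mathbf 1\{\langle g_2,\bar v\rangle>\vartheta\}\,\beta_r(\langle g_1,\bar v\rangle).$$
4. For each $r$, replace by zero every $w_i$ or $w'_j$ whose entries sum to more than one. Sample all labels independently with the resulting probabilities, placing the unused mass on label $1$.
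5. Sample $x^0,y^0$ independently from the marginals $\mu_i=(|u_{ia}|^2)_a$ and $\nu_j=(|v_{jb}|^2)_b$. Add the candidates $(x^0,\mathbf 1)$, $(\mathbf 1,y^0)$ and $(\mathbf 1,\mathbf 1)$.
6. Return the candidate with the largest absolute value.

▶ **Lemma 7.** *The weights of Step 3 have the following properties, where $\mathbb E_r$ refers to the weights built from $r$.*

1. *$\mathbb E_rw_i$ and $\mathbb E_rw'_j$ do not depend on $r$.*
2. *$\sum_rc_r\mathbb E_r[w_i(a)w'_j(b)]=c\,\langle u_{ia},v_{jb}\rangle$, where $c=(1+o(1))\,2\lambda^2\sqrt{2(1-\varepsilon)\ln k}$.*
3. *Each weight has $L_2$ norm $O(1)$, and Step 4 changes it by $O(k^{-5})$ in $L_2$.*

**Proof.** The first claim holds because $\alpha_r,\beta_r$ are densities and $g_1,g_2$ are independent.

For two pieces $u,v$, put $X_l=\langle g_l,\bar u\rangle$ and $Y_l=\langle g_l,\bar v\rangle$. Let $\varphi$ be the usual normal density. By Lemma 6, the contribution of these pieces to the second claim is
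$$\frac{\lambda^2|u||v|}{p^2}\,\mathbb E\big[\mathbf 1\{X_1>\vartheta\}\mathbf 1\{Y_2>\vartheta\}(X_2+Y_1)\big]=\frac{2\lambda^2\varphi(\vartheta)}{p}\langle u,v\rangle.$$
Sum over the pieces and use $\varphi(\vartheta)/p\sim\vartheta\sim\sqrt{2(1-\varepsilon)\ln k}$.

A variable has at most $(1+\varepsilon)k$ pieces. They are orthogonal, their squared lengths sum to one, and each squared length is at most $1/(\varepsilon k)$. Thus $S=\sum_aw_i(a)$ is a sum of independent nonnegative terms, and $\mathbb ES\le1-\varepsilon$ by Cauchy–Schwarz.

Since $\lambda|u|/p=O(k^{-\varepsilon})$, the $q$-th moments of the terms sum to $O(k^{-\varepsilon(q-1)})$ for each fixed $q\ge2$. Rosenthal's inequality gives $\mathbb E|S-\mathbb ES|^q=O(k^{-\varepsilon q/2})$. Hence $\|S\|_4=O(1)$ and $\Pr[S>1]=O(k^{-20})$. The third claim follows from Hölder's inequality. ◀

**Proof of the upper bound in Theorem 3.** Let SDP and OPT be the maxima of $|P(u,v)|$ and $|P(x,y)|$. Let ALG be the expected absolute value of the output. Put $M=I-e_1\mathbf 1^T$ and
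$$\mathcal B(w,w')=\sum_{i,j}(e_1+Mw_i)^TP_{ij}(e_1+Mw'_j).$$
For truncated weights, $\mathcal B$ is the expected value of the assignment sampled in Step 4.

Let $U_{ij}=(\langle u_{ia},v_{jb}\rangle)_{a,b}$. For untruncated weights, Lemma 7 and $\sum c_r=0$ give
$$\sum_rc_r\mathbb E_r\mathcal B(w,w')=c\sum_{i,j}\langle P_{ij},MU_{ij}M^T\rangle.$$
By (1), $MU_{ij}M^T=U_{ij}-\mu_ie_1^T-e_1\nu_j^T+e_1e_1^T$. The last three terms correspond to the candidates of Step 5. So the display has absolute value at least $c(\mathrm{SDP}-3\,\mathrm{ALG})$.

To bound the truncation error, view $\mathcal B$ as a bilinear form in $(1,w)$ and $(1,w')$. It is bounded by OPT when all weights lie in $[0,1/k]$. Hence it is bounded by $(2k+1)^2\mathrm{OPT}$ on all vectors with entries in $[-1,1]$. Grothendieck's inequality in $L_2$ and Lemma 7 show that truncation changes $\mathbb E_r\mathcal B$ by $O(k^{-3})\mathrm{OPT}$. Therefore
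$$c(\mathrm{SDP}-3\,\mathrm{ALG})\le(2/\sqrt\pi+4\varepsilon)\,\mathrm{ALG}+O(k^{-3})\,\mathrm{SDP}.$$
Letting $k\to\infty$ and then $\varepsilon\to0$ gives the ratio $\sqrt{2\pi\ln k}/k$. ◀

## 4 Integrality Gaps and Hardness

### 4.1 From Gaussian Tests to Instances

Let $J$ be the all-ones $k\times k$ matrix, let $\Pi=I-J/k$, and let $\Delta\subset\mathbb R^k$ be the probability simplex. For a real $k\times k$ matrix $S$ with $\|S\|_{\rm op}\le1$, put
$$D_S=J/k^2+\Pi S\Pi/k.$$
Let $\mathbb E_S$ denote expectation over jointly Gaussian matrices $X,Y\in\mathbb R^{k\times N}$. Each is standard Gaussian, and the $N$ pairs of columns are independent with cross-covariance $S$.

A *test* is a finite list of pairs $(P_r,S_r)$ of real $k\times k$ matrices with $\|S_r\|_{\rm op}\le1$. For measurable $f,g:\mathbb R^{k\times N}\to\Delta$, define
$$h_{f,g}(\rho)=\sum_r\mathbb E_{\rho S_r}\big[f(X)^TP_r\,g(Y)\big],\qquad h^*(\rho)=\sum_r\langle P_r,D_{\rho S_r}\rangle.$$
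We have $\mathbb E_{\rho S}[f_ag_b]=\langle f_a,T_\rho\mathbb E_S[g_b(Y)\mid X]\rangle$. Hence $h_{f,g}=\sum_dh_d\rho^d$, with $\sum_d|h_d|$ bounded in terms of the test alone. A real sequence $\ell_d\to0$ defines a functional $\ell(h)=\sum_d\ell_dh_d$.

▶ **Lemma 8.** *Suppose that $|\ell(h_{f,g})|\le1$ for all $N,f,g$, and let $0<K<\ell(h^*)$. Consider instances whose payoffs are linear combinations of the $P_r$.*

1. *Some instance has $\max|P(x,y)|\le1$ and a vector solution of value at least $K$. Moreover, $\langle u_{ia},v_{jb}\rangle\ge0$ whenever $P_{ij}\ne0$.*
2. *If $K>1$, it is UG-hard to distinguish $\max P(x,y)\ge K$ from $\max|P(x,y)|\le1$.*

The proof appears in Appendix A. The last clause of the first item shows that our gaps survive the usual nonnegativity constraints on edges.

### 4.2 A Single Predicate – Real Correlation

**Proof of the lower bounds in Theorem 1.** Let $\bar s$ be the average entry of $s$, and choose $\sigma\in\{\pm1\}$ with $\sigma\bar s=|\bar s|$. Choose an orthogonal $U$ with $\langle\Pi s\Pi,U\rangle=\|\Pi s\Pi\|_{\rm tr}$.

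Use the test $(s,\sigma U)$ and the functional $\ell(h)=\sigma h(\rho)$, with $0<\rho<1$. Since $h_{f,g}(\rho)$ is an average of entries of $s$, we have $|\ell(h_{f,g})|\le1$. Letting $\rho\to1$, Lemma 8 applies to every positive $K$ below
$$|\bar s|+\|\Pi s\Pi\|_{\rm tr}/k.\tag{2}$$

Split $s/k$ into four blocks using $\Pi$ and $I-\Pi$. The trace norms of the two diagonal blocks sum to (2). The other two blocks have rank at most one, and their squared Frobenius norms sum to at most one. Hence (2) is at least $\|s\|_{\rm tr}/k-\sqrt2$.

Repeating rows and columns of $s$ does not change the values attained by assignments. A vector solution for the enlarged predicate yields one for $s$, by summing the vectors of repeated labels. Finally, by [22],
$$\gamma_2(s)=\max_{\mu,\nu\in\Delta}\big\|\big(\sqrt{\mu_a\nu_b}\,s(a,b)\big)_{a,b}\big\|_{\rm tr}.$$
Approximate $\mu,\nu$ by positive rational vectors with a common denominator, and repeat rows and columns in these proportions. The normalized trace norm then approaches $\gamma_2(s)$. ◀

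**Proof of Corollary 2.** For $s=2I-J$, the quantity (2) equals $3-4/k$. This proves the first statement.

For the second, we need soundness against any number of clusters. In the reduction of Appendix A, $\sum|A_{ij}|$ is bounded by a constant that is fixed before the Unique Games parameters are chosen. Mapping the clusters randomly to $k'$ labels changes the expected value by at most $2\sum|A_{ij}|/k'$. So it suffices to handle $k'$ labels, for a large constant $k'$.

The bound $|h_{f,g}(\rho)|\le1$ also holds for signed equality on $k'$ labels, and the soundness proof works for functions with any fixed number of components. Now take $k$ large. ◀

### 4.3 Arbitrary Payoffs – Imaginary Correlation

For $t>0$ and large $\Lambda$, define $\tau(t)\in(0,1)$ by
$$\frac{\tau}{1+\tau^2}=\frac{t}{\sqrt\Lambda}.$$
Thus $\tau(t)\sim t/\sqrt\Lambda$. The following theorem is proved in Section 5.

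▶ **Theorem 9.** *Fix $\kappa>2$. For all densities $F,G\le e^\Lambda$ on $\mathbb R^N$, there is a real random variable $\Theta$ such that, for every fixed $t>0$,*
$$e^{-\kappa t^2}\langle F,T_{i\tau(t)}G\rangle=\mathbb Ee^{it\Theta}+o(1).$$
*The error tends to zero as $\Lambda\to\infty$, uniformly in $N,F,G$.*

**Proof of the lower bounds in Theorem 3.** Identify $[k]$ with $\mathbb Z_k$. For $r\in\mathbb Z_k$, let $P_r=S_r$ be the permutation matrix $(\mathbf 1\{b=a+r\})_{a,b}$. Then $h^*(\rho)=1+(k-1)\rho$.

Let $X^{[a]}$ be the matrix whose row $a'$ is row $a'-a$ of $X$. Put
$$F(X)=\sum_af_a(X^{[a]}),\qquad G(Y)=\sum_bg_b(Y^{[b]}).$$
These are densities bounded by $k$. If $X,Y$ have cross-covariance $\rho I$, then $X^{[a]},Y^{[b]}$ have cross-covariance $\rho S_{b-a}$. Hence $h_{f,g}(\rho)=\langle F,T_\rho G\rangle$.

Let $\Lambda=\ln k$. Fix a finite sum $\psi(\theta)=\sum_lc_l\sin(t_l\theta)$ with $t_l>0$ and $|\psi|\le1$, and define
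$$\ell(h)=\sum_lc_le^{-\kappa t_l^2}\,\mathrm{Im}\,h(i\tau(t_l)).$$
By Theorem 9, $|\ell(h_{f,g})|\le|\mathbb E\psi(\Theta)|+o(1)\le1+o(1)$. On the other hand, Gaussian integration by parts gives
$$\frac{\sqrt\Lambda}{k}\,\ell(h^*)\ \longrightarrow\ \sum_lc_lt_le^{-\kappa t_l^2}=\mathbb E\psi'(\sqrt{2\kappa}Z)=\frac{\mathbb E[Z\psi(\sqrt{2\kappa}Z)]}{\sqrt{2\kappa}}.$$

Take $\psi$ to be a high-order Fejér mean of an odd square wave of long period. The last expression is then arbitrarily close to $\mathbb E|Z|/\sqrt{2\kappa}=1/\sqrt{\pi\kappa}$. Rescale $\ell$, apply Lemma 8, and let $\kappa\downarrow2$. ◀

## 5 Imaginary Noise – Proving Theorem 9

### 5.1 The Hermite Weights of a Subgaussian Density

Call a random vector $x$, or its density, *$(B,L)$-subgaussian* if $\mathbb Ee^{\langle\theta,x\rangle}\le e^{B+L|\theta|^2/2}$ for all $\theta$. For a density bounded by $e^\Lambda$, the weight $\|F^{=d}\|_2^2$ can be of order $\Lambda^d$. Subgaussianity halves the exponent.

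▶ **Lemma 10.** *Let $F$ be a bounded $(B,L)$-subgaussian density, with $L\ge1$ and $\|F\|_2^2\le e^H$. For $0\le t\le1/6$,*
$$\sum_dt^d\|F^{=d}\|_2^2\le\exp(16LBt+32LHt^2).$$

**Proof.** Suppose $x$ is $(B,L)$-subgaussian, $q\ge0$ and $\mathbb Eq=1$. Jensen's inequality and the variational formula for entropy give
$$\ln\mathbb Eq^2\ \ge\ \mathbb E[q\ln q]\ \ge\ |\mathbb E[qx]|^2/(2L)-B.\tag{3}$$

Let $F_1=T_{1/\sqrt2}F$ and $u=\nabla\ln F_1$. Give the pair $(y,g)$ the density $F((y+g)/\sqrt2)$. Then $y$ has density $F_1$, and integration by parts gives $u(y)=\mathbb E[g\mid y]$. Also $g=(x+x')/\sqrt2$, where $x$ has density $F$ and $x'$ is an independent standard Gaussian. So $g$, and hence $u(y)$, is $(B,L)$-subgaussian.

For fixed $y$, apply (3) to a standard Gaussian with $q=F((y+\cdot)/\sqrt2)/F_1(y)$. This gives $F_1^2e^{|u|^2/2}\le T_{1/\sqrt2}(F^2)$. Therefore $\int F_1^2e^{|u|^2/2}d\gamma\le e^H$.

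Let $\omega$ be $u(y)/\sqrt2$ plus an independent standard Gaussian. It is $(B,2L)$-subgaussian. The joint density of $(y,\omega)$ is
$$\Phi(y,\omega)=F_1(y)\exp\big(\langle\omega,u(y)\rangle/\sqrt2-|u(y)|^2/4\big),$$
and $\|\Phi\|_2^2=\int F_1^2e^{|u|^2/2}d\gamma\le e^H$. Let $F_\omega$ be the conditional density of $y$ given $\omega$. Then
$$\mathbb E_\omega F_\omega=F_1,\qquad\mathbb E_\omega[\omega F_\omega]=\nabla F_1/\sqrt2,\qquad\mathbb E_\omega\|F_\omega\|_2=\int\|\Phi(\cdot,\omega)\|_2\,d\gamma(\omega)\le e^{H/2}.$$

Let $t\le1/3$ and $T=T_{\sqrt t}$. At each point of $\mathbb R^N$, apply (3) to $\omega$ with $q=TF_\omega/TF_1$:
$$(TF_1)^2\exp\Big(\frac{|T\nabla F_1|^2}{8L(TF_1)^2}-B\Big)\le\mathbb E_\omega(TF_\omega)^2.$$
Put $\Psi(t)=\|TF_1\|_2^2\ge1$, so that $\Psi'(t)=\|T\nabla F_1\|_2^2$. Integrate the last display. On the left use Jensen's inequality with the density $(TF_1)^2/\Psi$. On the right use Fact 4, and then interpolate between $L_1$ and $L_2$. We get
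$$\Psi\exp\Big(\frac{\Psi'}{8L\Psi}-B\Big)\le\mathbb E_\omega\|F_\omega\|_{1+t}^2\le\mathbb E_\omega\|F_\omega\|_2^{4t/(1+t)}\le e^{2tH}.$$
The last step uses $4t/(1+t)\le1$. Thus $(\ln\Psi)'\le8L(B+2tH)$, and $\ln\Psi(t)\le8L(Bt+Ht^2)$. The sum in the statement is $\Psi(2t)$. ◀

### 5.2 Decomposing into Regular Pieces

Fix $0<\varepsilon<1$ and put $L=17/\varepsilon$. From now on $\Lambda\to\infty$. Implicit constants may depend on $L$ and on fixed degrees and moments. All estimates are uniform in the dimension and in the functions involved.

Call a density $F$ *regular* if:

- **(R1)** it is $(\Lambda^{1/4},L)$-subgaussian;
- **(R2)** $F\le e^{2\Lambda}$;
- **(R3)** $\mathbb E_F|Q-\mathbb E_FQ|\le2\Lambda^{2/5}$ for every unit $Q\in\mathcal H_2$.

Under (R1) and (R2), Lemma 10 gives, for each fixed $j\ge1$ and large $\Lambda$,
$$\sum_d(j/\Lambda)^{d/2}\|F^{=d}\|_2^2\le e^{65Lj}.\tag{4}$$
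Let $R$ be a real polynomial of degree at most $d$, and let $j$ be even. Then $\mathbb E_FR^j\le\|F^{\le dj}\|_2\|R\|_{2j}^j$, so (4) implies
$$\|R\|_{L_j(F)}\le e^{33L}(\Lambda/j)^{d/4}\|R\|_{2j}.\tag{5}$$

▶ **Lemma 11.** *For large $\Lambda$, every density $F\le e^\Lambda$ is a finite nonnegative combination of densities $\tilde F\le e^{(1+\varepsilon)\Lambda}$, plus a nonnegative remainder of mass at most $1/\Lambda$. Each $\tilde F$ is the density of $m+x$, where $|m|^2\le16\Lambda$, the vector $x$ has a regular density, and $|\langle m,x\rangle|\le8\sqrt{L\Lambda}$ almost surely.*

**Proof.** Let $0\le F'\le F$ have mass at least $1/\Lambda$. It suffices to find one such density with $\tilde F\le e^{\varepsilon\Lambda}F'$. We can then subtract $e^{-\varepsilon\Lambda}\tilde F$ from $F'$ and repeat.

*Finding the center.* Let $F_0=F'/\|F'\|_1\le e^{2\Lambda}$ and $\mathcal Z(\theta)=\mathbb E_{F_0}e^{\langle\theta,y\rangle}$. Hölder's inequality with exponent $L/2$ gives
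$$\mathcal Z(\theta)\le\exp(4\Lambda/L+L|\theta|^2/4).$$
So $\mathcal Z(\theta)e^{-L|\theta|^2/2}$ attains a maximum, which is at least one, at some $\theta_0$. The same bound shows that $m=L\theta_0$ satisfies $|m|^2\le16\Lambda$.

Draw $y$ from the density $F_0e^{\langle\theta_0,y\rangle}/\mathcal Z(\theta_0)$. By the maximality of $\theta_0$, the vector $x=y-m$ is $(0,L)$-subgaussian. Condition on $|\langle m,x\rangle|\le2\sqrt L|m|$, an event of probability at least $1-2e^{-2}>1/2$.

Suppose we then condition on at most $\Lambda^{1/4}$ further events, each of conditional probability $1/2$. For large $\Lambda$, all the conditionings together multiply the density by at most $e^{\Lambda^{1/4}}$. So (R1) holds for $x$. Since $\mathcal Z(\theta_0)\ge1$, the density of $y$ is at most
$$\Lambda\exp\big(\Lambda^{1/4}+(|m|^2+2\sqrt L|m|)/L\big)F'\le e^{\varepsilon\Lambda}F'.$$
Passing from $y$ to $x$ multiplies the density by $e^{-\langle m,x\rangle-|m|^2/2}\le e^{2L}$. So (R2) holds as well.

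*Obtaining (R3).* Suppose the current density $G$ of $x$ violates (R3) at $Q$. Let $G_+$ and $G_-$ be its conditionings on $Q$ lying above and below a median. Both events have probability $1/2$, since $Q$ has no atoms. Then
$$\langle G_+-G_-,Q\rangle=2\mathbb E_G|Q-\mathrm{med}\,Q|>2\Lambda^{2/5}.$$
By the parallelogram law, one of the two has $\|G_\pm^{=2}\|_2^2\ge\|G^{=2}\|_2^2+\Lambda^{4/5}$. Pass to that one. By (4), this weight remains $O(\Lambda)$. The process therefore stops after $O(\Lambda^{1/5})<\Lambda^{1/4}$ steps. ◀

### 5.3 Regular Densities Behave Like Gaussians

For regular $F$, put $q_F=F^{=2}/\sqrt\Lambda$. By (4), $\|q_F\|_2=O(1)$.

▶ **Lemma 12.** *Let $F,G$ be regular, let $\chi,\chi'$ be complex functions bounded by $2$, and let $z=O(1)$ be complex. Then*
$$\langle\chi F,T_{z/\sqrt\Lambda}(\chi'G)\rangle=\mathbb E_F\chi\cdot\mathbb E_G\chi'\cdot\exp\big(z^2\langle q_F,q_G\rangle\big)+o(1).$$

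**Proof.** By linearity, assume that $\chi,\chi'$ are real and bounded by one. Put
$$\phi_d=\Lambda^{-d/4}(\chi F)^{=d},\qquad W_{2r}=q_F^{\diamond r}/r!,\qquad W_{2r+1}=0.$$
For $0\le\rho\le1$ we have $|T_\rho(\chi F)|\le T_\rho F$. Hence (4) gives, for each fixed $j$,
$$\sum_dj^{d/2}\|\phi_d\|_2^2\le e^{65Lj}.\tag{6}$$
We will show that $\delta_d=\phi_d-(\mathbb E_F\chi)W_d$ has norm $o(1)$ for each fixed $d$.

*Step 1: a common recursion.* Let $e\in\{1,2\}$ and $d\ge e$. We claim that for unit $Q\in\mathcal H_e$ and unit $R\in\mathcal H_{d-e}$,
$$\langle\phi_d,Q\diamond R\rangle=\langle q_F,Q\rangle\langle\phi_{d-e},R\rangle+o(1),\tag{7}$$
and that the same holds with $W$ in place of $\phi$. Note that $\langle q_F,Q\rangle=0$ when $e=1$.

The polynomial $QR-Q\diamond R$ has degree less than $d$ and norm $O(1)$. By (5), the left side of (7) is therefore $\Lambda^{-d/4}\mathbb E_F[\chi QR]+o(1)$. Also $\|R\|_{L_2(F)}=O(\Lambda^{(d-e)/4})$.

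If $e=1$, then (R1) gives $\|Q\|_{L_2(F)}=O(\Lambda^{1/8})=o(\Lambda^{1/4})$. If $e=2$, then (5) gives $\|Q\|_{L_4(F)}=O(\sqrt\Lambda)$. Interpolating this with (R3) yields $\|Q-\mathbb E_FQ\|_{L_2(F)}=o(\sqrt\Lambda)$. In both cases (7) follows from Cauchy–Schwarz.

For $W$, use the variables $\zeta$ of Section 2. We have $q_F=\frac12\zeta^TA\zeta$, where $A=(\mathbb E_Fxx^T-I)/\sqrt\Lambda$. By (R1), $\|A\|_{\rm op}=o(1)$. The $W_d$ are the homogeneous parts of $e^{q_F}$. For $Q=\langle v,\zeta\rangle$, and for $Q=\frac12\zeta^TM\zeta$ with $M$ symmetric, we have respectively
$$Q(\partial)e^{q_F}=\langle Av,\zeta\rangle e^{q_F},\qquad Q(\partial)e^{q_F}=\big(\langle q_F,Q\rangle+\tfrac12\zeta^TAMA\zeta\big)e^{q_F}.$$
Both $|Av|$ and the Frobenius norm of $AMA$ are $o(1)$. This proves (7) for $W$.

*Step 2: the recursion determines $\phi_d$.* We argue by induction, starting from $\delta_0=0$. Step 1 and the induction hypothesis give
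$$\langle\delta_d,Q\diamond R\rangle=o(1)\tag{8}$$
for all $Q,R$ as above. For even $d$ we have $W_d=\frac2dq_F\diamond W_{d-2}$, and for odd $d$ we have $W_d=0$. Hence $\langle\delta_d,W_d\rangle=o(1)$.

Apply Fact 5 to $\delta_d$, whose norm is $O(1)$. By (8), products containing a factor of degree one or two contribute $o(1)$. Every other product has at most $d/3$ factors. So for fixed even $j$,
$$\|\delta_d\|_{2j}\le Cj^{d/6}+o(1),$$
where $C$ does not depend on $j$. By (5),
$$|\langle\delta_d,\phi_d\rangle|\le\Lambda^{-d/4}\|\delta_d\|_{L_j(F)}\le Ce^{33L}j^{-d/12}+o(1).$$
Since $j$ is arbitrary, $\langle\delta_d,\phi_d\rangle=o(1)$. Therefore $\|\delta_d\|_2^2=o(1)$.

*Step 3: summing the series.* Define $\phi'_d,W'_d$ from $G$ and $\chi'$. The recursion for $W'$ gives
$$\langle W_{2r},W'_{2r}\rangle=\tfrac1r\langle q_F,q_G\rangle\langle W_{2r-2},W'_{2r-2}\rangle+o(1).$$
By induction this equals $\langle q_F,q_G\rangle^r/r!+o(1)$. The quantity in the lemma is $\sum_dz^d\langle\phi_d,\phi_d'\rangle$. By (6) with a fixed $j>4|z|^2$, its terms are $O(2^{-d})$ uniformly. We may therefore pass to the limit term by term. ◀

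### 5.4 Putting the Pieces Together

**Proof of Theorem 9.** Choose $\varepsilon$ with $2(1+\varepsilon)<\kappa$, and decompose $F$ and $G$ by Lemma 11. Write $\tau=\tau(t)$ and $p=1+\tau^2$. Since $\|F\|_p\le\|F\|_1^{1/p}\|F\|_\infty^{\tau^2/p}$, Fact 4 shows that the remainders contribute $o(1)$. Mixtures of characteristic functions are characteristic functions, so it suffices to treat one pair of pieces.

Let the pieces $\tilde F,\tilde G$ be the densities of $m+x$ and $m'+y$. Here $x,y$ are independent, with regular densities $F^\circ,G^\circ$. The operator $T_\rho$ has the Mehler kernel
$$\mathcal M_\rho(x,y)=(1-\rho^2)^{-N/2}\exp\frac{2\rho\langle x,y\rangle-\rho^2(|x|^2+|y|^2)}{2(1-\rho^2)}.$$
Put $\Theta_0=(\langle m,m'\rangle+\langle m',x\rangle+\langle m,y\rangle)/\sqrt\Lambda$. By the definition of $\tau$,
$$\frac{\mathcal M_{i\tau}(m+x,m'+y)}{\mathcal M_{i\tau}(x,y)}=e^{it\Theta_0}\exp\Big[\frac{\tau^2}{1+\tau^2}\Big(\frac{|m|^2+|m'|^2}2+\langle m,x\rangle+\langle m',y\rangle\Big)\Big].$$
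This ratio is a bounded constant times a function of $x$ times a function of $y$. By Lemma 11, $\tau^2\langle m,x\rangle$ and $\tau^2\langle m',y\rangle$ are uniformly $o(1)$ on the supports. Lemma 12 therefore gives, for all $\chi,\chi'$ bounded by one,
$$\langle\chi\tilde F,T_{i\tau}(\chi'\tilde G)\rangle=e^{\beta t^2}\,\mathbb E\big[\chi(m+x)\chi'(m'+y)e^{it\Theta_0}\big]+o(1),\tag{9}$$
where
$$\beta=\frac{|m|^2+|m'|^2}{2\Lambda}-\langle q_{F^\circ},q_{G^\circ}\rangle=O(1).$$

First take $t=1$, and choose $\chi,\chi'$ of modulus one that cancel $e^{i\Theta_0}$. By (9) and Beckner's inequality,
$$e^\beta\le\|\tilde F\|_p\|\tilde G\|_p+o(1)\le e^{2(1+\varepsilon)}+o(1).$$
Hence $\beta<\kappa$ for large $\Lambda$. Now take $\chi=\chi'=1$ in (9). The theorem follows with $\Theta=\Theta_0+\sqrt{2(\kappa-\beta)}\,Z$, where $Z$ is independent of $\Theta_0$. ◀

## References

1. R. Adamczak and P. Wolff. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probability Theory and Related Fields*, 162, 2015.
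2. N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM Journal on Computing*, 35(4), 2006.
3. N. Bansal, A. Blum, and S. Chawla. Correlation clustering. *Machine Learning*, 56, 2004.
4. W. Beckner. Inequalities in Fourier analysis. *Annals of Mathematics*, 102, 1975.
5. F. Chang, Z. Li, G. Wang, and M. Wang. Fourier level inequalities on the discrete cube via complex hypercontractivity and Riesz transforms. arXiv:2611.08289, 2026.
6. A characterization of idempotent Schur multipliers. Preprint, arXiv:2607.14316, 2026.
7. M. Charikar, K. Makarychev, and Y. Makarychev. On the advantage over random for maximum acyclic subgraph. In *FOCS*, 2007.
8. M. Charikar and A. Wirth. Maximizing quadratic programs: Extending Grothendieck's inequality. In *FOCS*, 2004.
9. A. De and R. Servedio. Efficient deterministic approximate counting for low-degree polynomial threshold functions. In *STOC*, 2014.
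10. D. D. Dukaric. The Hilbertian tensor norm and entangled two-prover games. arXiv:1008.1948, 2010.
11. R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geometric and Functional Analysis*, 28, 2018.
12. A. Grothendieck. Résumé de la théorie métrique des produits tensoriels topologiques. *Bol. Soc. Mat. São Paulo*, 8, 1953.
13. L. Hambardzumyan, H. Hatami, and P. Hatami. Dimension-free bounds and structural results in communication complexity. *Israel Journal of Mathematics*, 253, 2023.
14. S. Heilman, C. Jones, and G. Malavolta. Primal/dual method for the Grothendieck constant. arXiv:2610.10477, 2026.
15. M. Junge and C. Palazuelos. Large violation of Bell inequalities with low entanglement. *Communications in Mathematical Physics*, 306, 2011.
16. D. Katzelnick and R. Schwartz. Maximizing the correlation: Extending Grothendieck's inequality to large domains. In *APPROX/RANDOM*, 2020.
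17. S. Khot, G. Kindler, E. Mossel, and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing*, 37(1), 2007.
18. S. Khot and A. Naor. Approximate kernel clustering. *Mathematika*, 55, 2009.
19. S. Khot and R. O'Donnell. SDP gaps and UGC-hardness for Max-Cut-Gain. *Theory of Computing*, 5, 2009.
20. G. Kindler, A. Kolla, and L. Trevisan. Approximation of non-boolean 2CSP. In *SODA*, 2016.
21. R. Latała. Estimates of moments and tails of Gaussian chaoses. *Annals of Probability*, 34(6), 2006.
22. T. Lee, A. Shraibman, and R. Špalek. A direct product theorem for discrepancy. In *CCC*, 2008.
23. E. Mossel, R. O'Donnell, and K. Oleszkiewicz. Noise stability of functions with low influences: Invariance and optimality. *Annals of Mathematics*, 171, 2010.
24. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
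25. OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, September 2026.
26. C. Palazuelos. On the largest Bell violation attainable by a quantum state. *Journal of Functional Analysis*, 267, 2014.
27. P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? In *STOC*, 2008.
28. P. Raghavendra and D. Steurer. Towards computing the Grothendieck constant. In *SODA*, 2009.
29. R. Saha, A. Li, A. Xue, S. Chaudhuri, A. Klivans, P. K. Kothari, and R. Meka. New lower and upper bounds for the Grothendieck constant. arXiv:2608.11158, 2026.

## A Proof of Lemma 8

We prove both items up to arbitrarily small additive errors. Since $K<\ell(h^*)$, rescaling removes these errors. It also allows us to round the coefficients to rationals.

**Small correlations suffice.** The sequences $(\rho^d)_{d\ge0}$ with $0<\rho<1/(2k)$ span a dense subspace of the real null sequences, in the supremum norm. Indeed, a summable sequence annihilating all of them defines a power series that vanishes on an interval, so it is zero. The coefficients of $h_{f,g}$ have uniformly bounded absolute sum. We may therefore assume that
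$$\ell(h)=\sum_lc_l\,h(\rho_l),\qquad0<\rho_l<1/(2k),$$
with finitely many terms. Note that if $\|S\|_{\rm op}\le1/k$, then $D_S$ is a probability distribution on $[k]^2$ with uniform marginals.

**The integrality gap.** Fix a finite $1/N$-net of the orthonormal $k$-frames in $\mathbb R^N$. Its elements are the variables on each side. Map a Gaussian matrix to a variable by orthonormalizing its rows and taking a nearest frame of the net.

Take $u_0$ orthogonal to $\mathbb R^N$. For a frame $i=(\hat x_a)_a$, set
$$u_{ia}=\frac{u_0}k+\frac1{\sqrt k}\sum_{a'}\Pi_{aa'}\hat x_{a'},$$
and define $v_{jb}$ in the same way. The vectors of one variable sum to $u_0$ and have Gram matrix $I/k$, so (1) holds. Let $S_{ij}$ be the matrix of inner products between frames $i$ and $j$. Then $(\langle u_{ia},v_{jb}\rangle)_{a,b}=D_{S_{ij}}$.

Set $P_{ij}=0$ if $\|S_{ij}\|_{\rm op}>1/k$. Otherwise set
$$P_{ij}=\sum_{l,r}c_l\Pr\nolimits_{\rho_lS_r}[X\mapsto i,\ Y\mapsto j]\;P_r.$$
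This ensures the required nonnegativity. Under $\mathbb E_{\rho_lS_r}$, the law of large numbers gives $S_{ij}\to\rho_lS_r$ in probability as $N\to\infty$. Hence the discarded pairs have probability $o(1)$, and $P(u,v)=\ell(h^*)+o(1)$.

An assignment defines functions $f,g$ with values in the vertices of $\Delta$. Its value is $\ell(h_{f,g})+o(1)$, uniformly over assignments. This proves the first item.

**Hardness.** Take a biregular Unique Games instance with sides $W,V$, label set $[N]$ and permutations $\sigma_{wv}$. Create variables $x_{v,z}$ and $y_{v,z}$ for $v\in V$ and $z\in[k]^N$.

Given an assignment, let $f_w(z)\in\Delta$ be the distribution of $x_{v,z\circ\sigma_{wv}}$ for a random neighbor $v$ of $w$. Define $g_w$ from $y$ in the same way. For a small $\eta>0$, the objective is
$$\mathbb E_w\sum_{l,r}c_l\ \mathbb E\big[f_w(z)^TP_r\,g_w(z')\big],\qquad (z,z')\sim D_{(1-\eta)^2\rho_lS_r}^{\otimes N}.\tag{10}$$
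Expanding the averages gives an instance of the required form. Its coefficients have total absolute value at most $\sum_{l,r}|c_l|$.

If a labeling satisfies almost all edges, the corresponding dictator functions have value arbitrarily close to $\sum_lc_lh^*((1-\eta)^2\rho_l)$. For small $\eta$, this is close to $\ell(h^*)$.

For soundness, let $\xi(z_t)=\sqrt k\,\Pi e_{z_t}$. For uniform $z_t$, this vector has mean zero and covariance $\Pi$. Under $D_S$, the two vectors have cross-covariance $\Pi S\Pi$. These moments agree with those of the columns of $\Pi X$ and $\Pi Y$ under $\mathbb E_S$.

Expand $f_w$ as a multilinear polynomial in $\xi(z_1),\dots,\xi(z_N)$. Multiply its degree-$d$ part by $(1-\eta)^d$, and substitute the columns of $\Pi X$. Call the result $\hat f_w(X)$, and define $\hat g_w$ likewise. Since the moments agree, the term of $w$ in (10) is exactly
$$\sum_{l,r}c_l\,\mathbb E_{\rho_lS_r}\big[\hat f_w(X)^TP_r\,\hat g_w(Y)\big].$$

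We use two standard facts.

- *Invariance* [23, Section 3]. Given $k,\eta,\varepsilon$, there are $d_0,\delta$ with the following property. If a function $[k]^N\to[0,1]$ has all its degree-$d_0$ influences below $\delta$, then the Gaussian polynomial constructed above is within $L_2$ distance $\varepsilon$ of a $[0,1]$-valued function.
- *Influence decoding* [17]. Suppose that, for an $\varepsilon$ fraction of the $w$, some component of $f_w$ or $g_w$ has a degree-$d_0$ influence of at least $\delta$. Then the value of the game is at least a positive constant depending only on $\varepsilon,d_0,\delta$ and the number of components.

If the game has sufficiently small value, the first fact therefore applies to all components for all but an $\varepsilon$ fraction of the $w$. The components of $\hat f_w$ sum to one, as do those of $\hat g_w$. So for these $w$, both are within $O(\varepsilon)$ in $L_2$ of $\Delta$-valued functions $f,g$. The same $f,g$ serve for all $l$ and $r$, so the term of $w$ equals $\ell(h_{f,g})+O(\varepsilon)$.

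The remaining $w$ contribute $O(\varepsilon)$ in total. Hence (10) has absolute value at most $1+O(\varepsilon)$, where the implicit constant was fixed before $\varepsilon$. This proves the second item. ◀
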